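# Exploration with Approximate Design Matrices in Wide Neural Bandits: The Diagonal Fails and Kronecker Factors Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralUCB explores by inverting a design matrix with one row for every parameter of a neural network. Its regret guarantee concerns the full matrix, whereas implementations keep only the diagonal. Whether the guarantee survives this approximation has remained open. We answer the question for ReLU networks in the infinite-width limit. For every depth and every large horizon $T$, we construct a problem with i.i.d. action sets and $O(\log T)$ distinct contexts on which the diagonal approximation has regret $\Omega(T)$ with constant probability. This holds for every choice of the damping and exploration coefficients. In contrast, for depth at least three, the layer-wise block-diagonal approximation and a one-sided Kronecker approximation retain the regret bound of the full matrix, up to a polynomial in the depth. K-FAC loses at most the square root of the information gain, and in fixed input dimension it matches the full-matrix bound in its exponent of $T$. The Kronecker approximations need the same order of memory as the diagonal and have regret $\tilde O(\sqrt T)$ on our hard problem. Their guarantees follow from one dimension-free inequality: the kernel of the signals backpropagated to the first layer dominates the whole neural tangent kernel.

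## 1 Introduction

Neural contextual bandit algorithms predict rewards with a neural network and use its gradients to decide where to explore. NeuralUCB [1] and Neural Thompson Sampling [2] measure the uncertainty of a prediction through the inverse of a design matrix, which is a damped Fisher information matrix of the network. Their regret is bounded by means of the neural tangent kernel (NTK) [3]. For a network with $P$ parameters the matrix has $P^2$ entries, so both papers replace it by its diagonal in their experiments.

The algorithm that is analyzed therefore differs from the one that is run. Jia et al. [4] point out that the diagonal approximation has no theoretical guarantee, and they find that its effect varies from one dataset to another. Two questions follow. Can the diagonal be justified, perhaps after retuning the damping and the amount of exploration? If it cannot, is there a valid approximation of the same size?

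In this paper we settle both questions for NeuralUCB with sufficiently wide ReLU networks, the regime of the original guarantee. The first answer is negative. A context can be surrounded by frequently played neighbors that activate almost the same weights. The diagonal then treats it as well explored even though its reward is unknown. We show that this causes linear regret under every tuning. The second answer is positive. Layer-wise approximations, including Kronecker-factored approximate curvature (K-FAC) [5], underestimate the exact uncertainty by at most a factor depending on the depth. This holds for every history, every damping and every input dimension.

We also bound the overestimation caused by each approximation, since this determines the regret. For the block-diagonal and one-sided approximations it is a constant factor. For K-FAC it can be larger. In fixed dimension, however, the forward signals are smoother than the backward signals, and K-FAC then loses nothing in the exponent of the regret bound.

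## 2 Related work

Regret bounds for gradient-based confidence intervals were proved with the full design matrix in [1, 2, 6]. Later algorithms avoid this matrix by exploring only in the last layer [7], by perturbing rewards [4], or by reducing to online regression [8]. These works change the exploration mechanism and leave the diagonal and Kronecker approximations unanalyzed. Riquelme et al. [9] observe empirically that diagonal posterior approximations can harm Thompson sampling. Phan et al. [10] prove that a small inference error can cause linear regret, without treating the approximation used in NeuralUCB. Kronecker-factored and sub-network Laplace approximations are studied as uncertainty estimates in [11, 12]. We know of no earlier regret bound for a K-FAC bonus.

Regarding techniques, Karakida and Osawa [13] express layer-wise and K-FAC natural gradients through the kernels of the forward and backward signals, and we use the same reduction. Their convergence results concern training inputs at zero damping, while a bonus must be controlled on new inputs at positive damping. Chen and Xu [14] compare the NTK with the Laplace kernel through power series coefficients, and Bietti and Bach [15] obtain related spectral equivalences. Our Lemma 4.2 is a comparison of this type with an explicit constant. One-sided Kronecker bounds and trace potentials appear in the analysis of Shampoo [16]. We take the confidence bound from [17] and the horizon-dependent choice of damping from [18].

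## 3 Preliminaries

### 3.1 Wide networks and their kernels

We consider a ReLU network of depth $L\ge2$ and width $M$ on unit vectors $x\in\mathbb R^d$:

$$
h_0=x,\qquad u_l=W_lh_{l-1}\ \ (1\le l\le L),\qquad h_l=\sqrt{2/M}\,\phi(u_l)\ \ (1\le l<L). \tag{1}
$$

Here $\phi(u)=\max(u,0)$ and $u_L$ is a scalar. The initial parameter $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries. The model is $f_\theta(x)=u_L(x;\theta)-u_L(x;\theta_0)$. It vanishes at initialization, which is arranged in [1] by duplicating weights.

The backward signals are $\delta_L=1$ and

$$
v_l=W_{l+1}^\top\delta_{l+1},\qquad \delta_l=\sqrt{2/M}\;\mathbf 1[u_l>0]\odot v_l .
$$

The gradient is $g=(g_1,\dots,g_L)$ with $g_l=\delta_l\otimes h_{l-1}$.

The limiting kernels are functions of $z=\langle x,x'\rangle$. Put $\kappa_0(z)=\frac12+\frac1\pi\arcsin z$ and $\kappa_1(z)=\frac1\pi+\int_0^z\kappa_0$, and define

$$
A_0=z,\quad A_l=\kappa_1(A_{l-1}),\qquad B_L=1,\quad B_l=\kappa_0(A_{l-1})B_{l+1}. \tag{2}
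$$

The NTK is $\Theta=\sum_{l=1}^L\Theta_l$, where $\Theta_l=A_{l-1}B_l$. Each $A_l$ and $B_l$ is a power series whose coefficients are nonnegative and sum to one. Both $\kappa_0$ and $\kappa_1$ are strictly increasing, and $\kappa_1(z)\ge z$. We use the following known result.

**Lemma 3.1** (Theorem 7.2 of [19], applied to (1)). *Fix a finite set $\mathcal X$ of unit vectors and $1\le l<L$. Let $U_l$ and $V_l$ be independent centered Gaussian processes on $\mathcal X$ with kernels $A_{l-1}$ and $B_{l+1}$. At $\theta_0$, almost surely as $M\to\infty$, the empirical distribution of $(u_{l,i}(x),v_{l,i}(x))_{x\in\mathcal X}$ over $i=1,\dots,M$ converges to the law of $(U_l,V_l)$, weakly and with all moments.*

In particular, the Gram matrices of $h_l$ and $\delta_l$ converge to $A_l$ and $B_l$.

### 3.2 NeuralUCB

Finite sets of unit vectors $\mathcal X_1,\dots,\mathcal X_T$ are chosen in advance, and $\mathcal X$ denotes their union. Contexts may repeat. In round $t$ the learner sees $\mathcal X_t$, selects $x_t\in\mathcal X_t$ and receives $y_t$. The noise $y_t-r(x_t)$ is conditionally $\nu$-sub-Gaussian. The mean reward $r$ has norm at most $S$ in the reproducing kernel Hilbert space (RKHS) of $\Theta$ on $\mathcal X$. The regret is

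$$
R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}r(x)-r(x_t)\Big).
$$

NeuralUCB selects

$$
x_t\in\arg\max_{x\in\mathcal X_t}\ f_{\theta_{t-1}}(x)+\beta_t\,b_{t-1}(x),\qquad b_t(x)^2=g(x)^\top G_t^{-1}g(x). \tag{3}
$$

The exact design matrix is $G_t=\lambda I+\sum_{s\le t}g(x_s)g(x_s)^\top$. As in [1], the signals of $x_s$ are computed at $\theta_{s-1}$, and those of the candidate $x$ in $b_t$ at $\theta_t$. The parameter $\theta_t$ is obtained by gradient descent from $\theta_0$ on

$$
\frac12\sum_{s\le t}\big(f_\theta(x_s)-y_s\big)^2+\frac\lambda2\|\theta-\theta_0\|^2 . \tag{4}
$$

We use the step size $\eta=1/(\lambda+2LT)$ and any number of steps that tends to infinity with $M$. The approximations below change $G_t$ and leave the training unchanged.

For a failure probability $\varepsilon\in(0,1)$, define the information gain and the confidence radius by

$$
\Gamma=\max_{x_t\in\mathcal X_t}\log\det\Big(I+\tfrac1\lambda\big[\Theta(x_s,x_t)\big]_{s,t\le T}\Big),\qquad
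\beta_*=\nu\sqrt{\Gamma+2\log(2/\varepsilon)}+\sqrt\lambda\,S .
$$

The known guarantee for the exact matrix has the form $R_T=O(\beta_*\sqrt{T\Gamma})$. It is stated in [1] with $\Gamma$ bounded by an effective dimension times a logarithm.

### 3.3 Overview of our analysis

For a kernel $F$ with feature map $\psi$, write

$$
\sigma_t[F](x)^2=\psi(x)^\top\Big(\lambda I+\sum_{s\le t}\psi(x_s)\psi(x_s)^\top\Big)^{-1}\psi(x). \tag{5}
$$

As $M\to\infty$, the exact bonus converges to $\sigma_t:=\sigma_t[\Theta]$. Each layer-wise bonus also has a limit $\bar b_t$, determined by the kernels (2). We verify two conditions for every sequence of actions.

**Condition 1 (Optimism).** *$\sigma_t(x)\le\chi\,\bar b_t(x)$ for all $t$ and all $x\in\mathcal X$.*

**Condition 2 (Summability).** *$\sum_{t=1}^T\bar b_{t-1}(x_t)\le\Lambda$.*

Together they give $R_T\le2\chi\beta_*\Lambda+1$ for wide networks (Theorem A.3). The exact matrix satisfies them with $\chi=1$ and $\Lambda=\sqrt{2T\Gamma}$ when $\lambda\ge L$. Both conditions involve $G_t^{-1}$ only on actual gradients, so they can hold even when $G_t$ is a poor approximation as a matrix.

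## 4 Layer-wise design matrices

Let $\hat A_{l,t}=\sum_{s\le t}h_l(x_s)h_l(x_s)^\top$ and $\hat B_{l,t}=\sum_{s\le t}\delta_l(x_s)\delta_l(x_s)^\top$. We consider block-diagonal matrices $G_t$ whose $l$-th block has one of the following forms:

$$
\begin{aligned}
&\text{block-diagonal (BD):} && \lambda I+\textstyle\sum_{s\le t}g_l(x_s)g_l(x_s)^\top,\\
&\text{one-sided:} && (\lambda I+\hat B_{l,t})\otimes I,\\
&\text{K-FAC:} && \lambda I+\hat B_{l,t}\otimes\hat A_{l-1,t}/t,\\
&\text{K-FAC, factored damping:} && (\lambda I+\hat B_{l,t})\otimes(\lambda I+\hat A_{l-1,t})/(t+\lambda).
\end{aligned} \tag{6}
$$

All four equal $\lambda I$ at $t=0$.

**Theorem 4.1.** *Let $L\ge3$, $\lambda\ge L$ and $\beta_t=L^{5/2}\beta_*$. For all sufficiently large $M$, with probability at least $1-\varepsilon$, NeuralUCB with any of the matrices (6) satisfies*

$$
R_T\le2L^{5/2}\beta_*\Lambda+1 .
$$

*Here $\Lambda=\sqrt{2LT\Gamma}$ for the BD and one-sided matrices, and $\Lambda=2\Gamma\sqrt{2L(T+\lambda)}$ for both versions of K-FAC.*

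The proof has three steps. Section A of the Supplementary Materials reduces the trained network to its kernels and derives the regret from Conditions 1 and 2. Section B.1 proves the following lemma. Section B.2 uses it to verify the two conditions. For kernels, $F\preceq F'$ means that $F'-F$ is positive semidefinite.

**Lemma 4.2.** *For $L\ge3$ and every input dimension, $\Theta\preceq L^5B_1$.*

The lemma gives $\sigma_t\le L^{5/2}\sigma_t[B_1]$. In the limit, the first block of every matrix in (6) is at most $(\lambda I+\hat B_{1,t})\otimes I$, so every limiting bonus is at least $\sigma_t[B_1]$. Optimism therefore has the same cause in all four cases. They differ in summability.

### 4.1 Block-diagonal and one-sided cases

The limiting squared bonuses are $\sum_l\sigma_t[\Theta_l]^2$ and $\sum_l\sigma_t[B_l]^2$, respectively. Both satisfy

$$
L^{-5}\sigma_t(x)^2\le\bar b_t(x)^2\le L\,\sigma_t(x)^2 . \tag{7}
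$$

Thus they agree with the exact bonus at every context, up to factors that depend only on the depth. The one-sided matrix achieves this without storing any statistics of the forward signals.

### 4.2 Kronecker-factored approximate curvature

For both versions of K-FAC we obtain

$$
L^{-5}\sigma_t(x)^2\le\bar b_t(x)^2\le2L(t+\lambda)\,\sigma_t(x)^4 . \tag{8}
$$

When $\lambda\le T$, the upper bound costs a factor of order $\sqrt\Gamma$ in the regret. This is mild when $\Gamma$ is polylogarithmic. On a continuum of contexts, however, $\Gamma$ can be a power of $T$. A finer argument removes the loss in that setting.

We say that $\mathcal X$ has *dimension at most $D\ge1$, with constant $C_0$*, if for every $n\ge1$ it contains at most $n$ points such that each point of $\mathcal X$ is within angle $C_0n^{-1/D}$ of one of them. For $d\ge2$, every set of unit vectors in $\mathbb R^d$ has dimension at most $d-1$, with a constant depending only on $d$.

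**Theorem 4.3.** *In the setting of Theorem 4.1, suppose that $\mathcal X$ has dimension at most $D$, and put $\gamma_T=(T/\lambda)^{D/(D+1)}\log(eT)$. There is a constant $C=C(L,D,C_0)$ such that $\Gamma\le C\gamma_T$, and such that Theorem 4.1 holds for K-FAC (the third line of (6)) with $\Lambda=C\sqrt{T\gamma_T}$. In particular, for fixed $S,\nu,\varepsilon$ and $\lambda=\max\{L,T^{D/(2D+1)}\}$, the exact, BD, one-sided and K-FAC matrices all give*

$$
R_T=O\big(T^{1-1/(4D+2)}\log T\big).
$$

The proof is in Section B.3. The exponent is the one obtained in [18] for exact kernel UCB under the corresponding eigenvalue decay.

### 4.3 Cost of the approximations

For $L\ge3$ and $d\le M$, the network has of order $LM^2$ parameters. The table lists the memory of each design matrix and its regret, omitting powers of $L$ from the regret and taking $\lambda\le T$.

| Design matrix | Memory | Regret |
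|---|---|---|
| Exact | $L^2M^4$ | $O(\beta_*\sqrt{T\Gamma})$ |
| Block-diagonal | $LM^4$ | $O(\beta_*\sqrt{T\Gamma})$ |
| One-sided | $LM^2$ | $O(\beta_*\sqrt{T\Gamma})$ |
| K-FAC | $LM^2$ | $O(\beta_*\Gamma\sqrt T)$; see also Theorem 4.3 |
| Diagonal | $LM^2$ | $\Omega(T)$ in the worst case (Section 5) |

For the one-sided matrix and for factored damping, the inverse factors can be maintained by rank-one updates. Each update and each bonus evaluation then takes $O(LM^2)$ operations, as for the diagonal.

## 5 Diagonal design matrix

To cover rescalings of the parameters, we give each layer its own damping $\lambda_l>0$ and weight $\omega_l>0$:

$$
b_t(x)^2=\sum_{l=1}^L\omega_l\sum_j\frac{g_{l,j}(x)^2}{\lambda_l+\sum_{s\le t}g_{l,j}(x_s)^2}. \tag{9}
$$

The usual implementation has $\omega_l=1$ and $\lambda_l=\lambda$. A *tuning* consists of deterministic values $\lambda_l,\omega_l$ and positive coefficients $\beta_t$. All of them may depend on $T$, $M$ and the problem, and $\beta_t$ may also depend on the observations.

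**Theorem 5.1.** *For every $L\ge2$ there are constants $c,C,T_0>0$ such that the following holds for all $T\ge T_0$. There is a problem with Bernoulli rewards, i.i.d. action sets of size at most two, and*

$$
d\le C\log T,\qquad|\mathcal X|\le C\log T,\qquad S^2\le C\log^3T,
$$

*on which NeuralUCB with the bonus (9) satisfies, for every tuning,*

$$
\liminf_{M\to\infty}\ \mathbb P(R_T\ge cT)\ge\tfrac18 .
$$

On this problem, $\lambda=L$ gives $\Gamma\le|\mathcal X|\log(1+T)=O(\log^2T)$. There are finitely many possible sequences of action sets, so the upper bounds apply to all of them with a common width.

**Corollary 5.2.** *Let $L\ge3$ and fix $\varepsilon$. On the problem of Theorem 5.1, for all sufficiently large $M$ and with probability at least $1-\varepsilon$, the exact, BD and one-sided matrices give regret $O(\sqrt T\log^{5/2}T)$. Both versions of K-FAC give $O(\sqrt T\log^{7/2}T)$.*

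The proof of Theorem 5.1 is in Section C. One context $p$ has mean reward $1/2$, and all others have reward zero. Most rounds offer a single context close to $p$, and the remaining rounds offer $p$ and $-p$. Suppose that the first play of $p$ returns zero. The network then stays exactly at its initialization, and the bonus alone determines the action. Almost every weight with a nonzero gradient at $p$ also has a comparable gradient at many neighbors of $p$. With probability at least about one half, the diagonal consequently prefers $-p$ in every later round.

**Remark on the damping.** The difficulty is to cover all dampings at once. At very small damping, the rare weights that are active at $p$ and at none of its neighbors could dominate the bonus. The logarithmic number of neighbors makes these weights rare enough. At very large damping, finite-width fluctuations of the gradient norm dominate the effect of the data. We isolate these fluctuations in a single symmetric random variable.

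## 6 Conclusion and future directions

The regret guarantee of NeuralUCB does not extend to its diagonal approximation under any tuning. It does extend to layer-wise and Kronecker approximations, because the backward signals of the first layer capture the uncertainty of the whole NTK up to a constant. The Kronecker approximations require the same order of memory as the diagonal.

Our results take the width to infinity for a fixed horizon, and we have not quantified the required width. The lower bound is a worst-case statement with unoptimized constants, so it is compatible with good performance of the diagonal on particular datasets. It remains to treat Thompson sampling, blocks of intermediate size such as one block per unit, and networks whose features change substantially during training.

# Supplementary Materials

## A Regret of wide networks: General formulation

In this section, $G_t$ is the exact matrix or one of the matrices (6). Limits are taken as $M\to\infty$ with all other quantities fixed.

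### A.1 Reduction to the kernels

The first lemma is a qualitative form of standard perturbation estimates [20, 1]. We include a proof for completeness.

**Lemma A.1.** *Fix $R>0$. Almost surely, uniformly over $\|\theta-\theta_0\|\le R$ and $x\in\mathcal X$, the signals $h_l$ and $\delta_l$ differ from their initial values by $o(1)$ in norm, and*

$$
f_\theta(x)=\langle g(x;\theta_0),\theta-\theta_0\rangle+o(1).
$$

*Proof.* Write $\Delta$ for the change from $\theta_0$ to $\theta$. Almost surely the initial matrices satisfy $\|W_l\|_{\rm op}=O(\sqrt M)$, and the initial signals $h_l,\delta_l$ have bounded norms. We have

$$
\|\Delta u_l\|\le R\|h_{l-1}(\theta)\|+\|W_l\|_{\rm op}\|\Delta h_{l-1}\|,\qquad\|\Delta h_l\|\le\sqrt{2/M}\,\|\Delta u_l\|.
$$

By induction, $\|\Delta u_l\|=O(1)$ and $\|\Delta h_l\|=O(M^{-1/2})$.

Let $I_l$ be the set of units whose gate $\mathbf 1[u_{l,i}>0]$ changes. For every $a>0$,

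$$
|I_l|\le\#\{i:|u_{l,i}|\le a\}+\|\Delta u_l\|^2/a^2 .
$$

Lemma 3.1 then gives $|I_l|/M\to0$. For the backward pass,

$$
\|\Delta\delta_l\|\le\sqrt{\tfrac2M}\Big(R\|\delta_{l+1}(\theta)\|+\|W_{l+1}\|_{\rm op}\|\Delta\delta_{l+1}\|\Big)+\Big(\tfrac2M\sum_{i\in I_l}v_{l,i}^2\Big)^{1/2}.
$$

The last term tends to zero by Cauchy–Schwarz, because $\frac1M\sum_iv_{l,i}^4$ is bounded. Backward induction from $\Delta\delta_L=0$ gives $\|\Delta\delta_l\|=o(1)$.

Finally, $\theta\mapsto f_\theta(x)-\langle g(x;\theta_0),\theta-\theta_0\rangle$ is Lipschitz on the ball and vanishes at $\theta_0$. Its gradient is $\Delta g=o(1)$ almost everywhere, which proves the last claim. ∎

Call *limit signals* the unit vectors $h_l(x),\delta_l(x)\in\mathbb R^{|\mathcal X|}$ given by the columns of the square roots of the kernel matrices $A_l,B_l$ on $\mathcal X$. We define $\bar b_t$ as the bonus computed from them. Let $m_t$ be the kernel ridge predictor with kernel $\Theta$, ridge $\lambda$ and data $(x_s,y_s)_{s\le t}$.

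**Lemma A.2.** *In probability, $f_{\theta_t}(x)-m_t(x)\to0$ and $b_t(x)-\bar b_t(x)\to0$, uniformly over $t\le T$ and $x\in\mathcal X$.*

*Proof.* Since $\mathbb E\|y\|^2\le T(LS^2+\nu^2)$ for every $M$, it suffices to work on the event $\|y\|\le Y$ for an arbitrary fixed $Y$. Apply Lemma A.1 with $R=2Y/\sqrt\lambda+1$.

Using gradients at $\theta_0$, put

$$
H=\lambda I+\sum_{s\le t}g(x_s)g(x_s)^\top,\qquad w^*=H^{-1}\sum_{s\le t}y_sg(x_s).
$$

Then $\|w^*\|\le Y/\sqrt\lambda$. For $w=\theta-\theta_0$ in the ball, the gradient of (4) differs from $H(w-w^*)$ by at most some $e_M\to0$. For large $M$ we also have $0\preceq I-\eta H\preceq(1-\eta\lambda)I$. By induction, the iterates remain in the ball and satisfy

$$
\|w^{(j)}-w^*\|\le(1-\eta\lambda)^j\|w^*\|+e_M/\lambda .
$$

Hence $f_{\theta_t}(x)=\langle g(x),w^*\rangle+o(1)$. This is $m_t(x)+o(1)$ because the Gram matrices converge.

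Each design matrix is at least $\lambda^2(T+\lambda)^{-1}I$. It changes by $o(1)$ in operator norm when the signals change by $o(1)$. We may therefore compute $b_t$ from the initial signals.

The bonus is unchanged if each family $(h_l(x))_x$ and $(\delta_l(x))_x$ is mapped by a linear isometry of its span. Thus each family can be replaced by the columns of the square root of its Gram matrix. These columns converge to the limit signals. The convergence of the bonus is uniform because there are finitely many action sequences. ∎

### A.2 Regret under Conditions 1 and 2

**Theorem A.3.** *Suppose that Conditions 1 and 2 hold, and let $\beta_t=\chi\beta_*$. For all sufficiently large $M$, we have $R_T\le2\chi\beta_*\Lambda+1$ with probability at least $1-\varepsilon$.*

*Proof.* The limit signals give a finite-dimensional feature map for $\Theta$, in which $r$ is linear with coefficient norm at most $S$. Theorem 2 of [17] applies to any adaptively chosen actions. It implies that, with probability at least $1-\varepsilon/2$,

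$$
|m_t(x)-r(x)|\le\beta_*\sigma_t(x)\quad\text{for all }t\le T,\ x\in\mathcal X .
$$

Write $\beta=\chi\beta_*$. By Lemma A.2, for large $M$ and with probability at least $1-\varepsilon/2$, every index in (3) is within $1/(2T)$ of $m_{t-1}+\beta\bar b_{t-1}$. On both events, every $x\in\mathcal X_t$ satisfies

$$
r(x)\le m_{t-1}(x)+\beta\bar b_{t-1}(x)\le m_{t-1}(x_t)+\beta\bar b_{t-1}(x_t)+\tfrac1T\le r(x_t)+2\beta\bar b_{t-1}(x_t)+\tfrac1T .
$$

Sum over $t$ and use Condition 2. ∎

If $\lambda\ge L$, then $\sigma_t^2\le L/\lambda\le1$. The matrix determinant lemma gives

$$
\sum_{t=1}^T\sigma_{t-1}(x_t)^2\le2\sum_{t=1}^T\log\big(1+\sigma_{t-1}(x_t)^2\big)\le2\Gamma. \tag{S.1}
$$

By Cauchy–Schwarz, the exact matrix satisfies Condition 2 with $\Lambda=\sqrt{2T\Gamma}$.

## B Layer-wise approximations

All signals in this section are limit signals.

### B.1 Proof of Lemma 4.2

Write $F\ll F'$ if every coefficient of the power series $F'-F$ is nonnegative. This implies $F\preceq F'$ in every dimension, since each $\langle x,x'\rangle^j$ is a positive semidefinite kernel. The relation is preserved when both sides are multiplied by a series with nonnegative coefficients, or when such a series is substituted for $z$.

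**(i) Consecutive layers.** Integration divides the coefficient of $z^j$ by $j+1$, so $\kappa_1(z)\ll\frac1\pi+z\kappa_0(z)$. Substituting $A_{l-1}$ and multiplying by $B_{l+1}$ gives

$$
\Theta_{l+1}\ll\Theta_l+\tfrac1\pi B_{l+1}\qquad(1\le l<L). \tag{S.2}
$$

**(ii) Backward kernels.** Write $A_k(0)=\cos\vartheta_k$, so that $\vartheta_0=\pi/2$ and the angles decrease. By concavity of the sine,

$$
(\vartheta_k-\vartheta_{k+1})\sin\vartheta_k\ \ge\ \kappa_1(\cos\vartheta_k)-\cos\vartheta_k=\frac1\pi\int_0^{\vartheta_k}a\sin a\,da\ \ge\ \frac{\vartheta_k^2\sin\vartheta_k}{3\pi}.
$$

It follows that $1/\vartheta_{k+1}\ge1/\vartheta_k+1/(3\pi)$, and hence $\vartheta_k\le3\pi/(k+6)$. Therefore $\kappa_0(A_k(0))=1-\vartheta_k/\pi\ge(k+3)/(k+6)$.

Now $B_1=B_l\prod_{k=0}^{l-2}\kappa_0(A_k)$. The constant term of the product is at least $60/((l+2)(l+3)(l+4))\ge l^{-3}$. Thus

$$
B_l\ll l^3B_1. \tag{S.3}
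$$

**(iii) The first layer.** Let $\varphi(z)=\frac1\pi\arcsin z=\frac1\pi\sum_jc_jz^{2j+1}$. Here $c_0=1$ and

$$
\frac{c_{j+1}}{c_j}=\frac{(2j+1)^2}{(2j+2)(2j+3)}\ge\frac16 .
$$

So $z\ll\pi\varphi(z)$ and $z^2\varphi(z)\ll6\varphi(z)$. From $\frac1\pi+\frac z2\ll\kappa_1$ we get $z\ll2\kappa_1$ and $z\ll\pi\kappa_1^2$. Combining these bounds,

$$
z\,\kappa_0(\kappa_1)=\tfrac z2+z\,\varphi(\kappa_1)\ll\kappa_1+\pi\kappa_1^2\varphi(\kappa_1)\ll7\pi\varphi(\kappa_1)\ll7\pi\kappa_0(\kappa_1).
$$

For $L\ge3$, the series $\kappa_0(\kappa_1)$ is a factor of $B_1$. Hence $\Theta_1=zB_1\ll7\pi B_1$.

With (S.2) and (S.3), this gives $\Theta_l\ll(7\pi+L^4/\pi)B_1\ll L^4B_1$ for every $l$. Summing over $l$ completes the proof. ∎

**Remark on one hidden layer.** Suppose that $L=2$ and all contexts have the same value $a\ne0$ in some coordinate, which acts as a bias. Then $z-a^2$ is positive semidefinite on $\mathcal X$, so $z\varphi\preceq a^{-2}z^2\varphi\preceq6a^{-2}\varphi$. This replaces step (iii) by $\Theta_1\preceq(\pi/2+6a^{-2})B_1$. Theorems 4.1 and 4.3 then hold with $L^5$ replaced by a constant depending on $a$.

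### B.2 Proof of Theorem 4.1

We use two properties of (5). First,

$$
\sigma_t[F](x)^2=\min_{a\in\mathbb R^t}\ \|a\|^2+\frac1\lambda\Big\|\psi(x)-\sum_{s\le t}a_s\psi(x_s)\Big\|^2 .
$$

The last squared norm is a quadratic form of the kernel matrix. So $F\preceq CF'$ with $C\ge1$ implies $\sigma_t[F]^2\le C\sigma_t[F']^2$.

Second, suppose that the features $\psi'$ of $F'$ are unit vectors. Then

$$
\lambda I+\sum_s\psi(x_s)\psi(x_s)^\top\otimes\psi'(x_s)\psi'(x_s)^\top\preceq\Big(\lambda I+\sum_s\psi(x_s)\psi(x_s)^\top\Big)\otimes I,
$$

and inversion gives $\sigma_t[F]\le\sigma_t[FF']$. Together with Lemma 4.2, the two properties yield

$$
\max\big\{\sigma_t[A_{l-1}]^2,\ \sigma_t[B_l]^2\big\}\le\sigma_t[\Theta_l]^2\le\sigma_t^2\le L^5\sigma_t[B_1]^2. \tag{S.4}
$$

**Condition 1.** We have $h_0h_0^\top\preceq I$ and $\hat A_{0,t}\preceq tI$. The first block of each matrix in (6) is therefore at most $(\lambda I+\hat B_{1,t})\otimes I$. The other blocks contribute nonnegative terms to the squared bonus, so $\bar b_t^2\ge\sigma_t[B_1]^2$. By (S.4), Condition 1 holds with $\chi=L^{5/2}$.

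**Condition 2.** For the BD and one-sided matrices, (S.4) gives the upper bound in (7). Cauchy–Schwarz and (S.1) then give $\Lambda=\sqrt{2LT\Gamma}$.

With factored damping, layer $l$ contributes exactly $(t+\lambda)\sigma_t[A_{l-1}]^2\sigma_t[B_l]^2$ to $\bar b_t^2$. For $t\ge1$ and eigenvalues $a,a'\in[0,t]$ of the two factors,

$$
(\lambda+a)(\lambda+a')\le2(t+\lambda)(\lambda+aa'/t).
$$

The K-FAC block is thus at least half of the block with factored damping, and the two agree at $t=0$. By (S.4), both versions satisfy (8). Hence

$$
\sum_t\bar b_{t-1}(x_t)\le\sqrt{2L(T+\lambda)}\sum_t\sigma_{t-1}(x_t)^2\le2\Gamma\sqrt{2L(T+\lambda)} .
$$

Theorem A.3 completes the proof. ∎

### B.3 Proof of Theorem 4.3

Put $\alpha=D/(D+1)$. Constants denoted by $C$ depend only on $L,D,C_0$.

**(i) Spectral bounds.** Let $\vartheta$ be the angle between two contexts. Since $A_l(z)\ge z$,

$$
1-A_l\le\vartheta^2/2,\qquad1-B_l\le L\vartheta/\pi,\qquad1-\Theta_l\le(1-A_{l-1})+(1-B_l).
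$$

Thus $\|\psi(x)-\psi(x')\|^2\le C\vartheta^j$, where $j=2$ for $\psi=h_l$, and $j=1$ for $\psi=\delta_l$ and $\psi=g$.

Let $\Sigma=\frac1T\sum_t\psi(x_t)\psi(x_t)^\top$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Projecting onto the features of $n$ covering points shows that $\sum_{i>n}\mu_i\le Cn^{-j/D}$. Hence $n\mu_{2n}\le Cn^{-j/D}$, and so $\mu_i\le Ci^{-1-j/D}$ for all $i$. The rank of $\Sigma$ is at most $T$, which gives

$$
\operatorname{tr}\Sigma^\alpha\le C\log(eT)\quad(j=1),\qquad\operatorname{tr}\Sigma^\alpha\le C\quad(j=2). \tag{S.5}
$$

Taking $\psi=g$ and using $\log(1+a)\le a^\alpha/\alpha$ gives $\Gamma\le C\gamma_T$.

**(ii) A potential for K-FAC.** Fix a layer and write $\hat A_t=\hat A_{l-1,t}$, $\hat B_t=\hat B_{l,t}$, $h^t=h_{l-1}(x_t)$ and $\delta^t=\delta_l(x_t)$. We have $\hat B_t\otimes\hat A_t-\hat B_{t-1}\otimes\hat A_{t-1}\preceq(2t-1)I$ and $\lambda\ge1$. The block used in round $t$ is therefore at least

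$$
\lambda I+\hat B_{t-1}\otimes\hat A_{t-1}/T\ \succeq\ \tfrac13\big(\lambda I+\hat B_t\otimes\hat A_t/T\big).
$$

The vector $\delta^t\otimes h^t$ lies in the range of $\hat B_t\otimes\hat A_t$, and $\lambda+a\ge\lambda^\alpha a^{1-\alpha}$ for $a\ge0$. So the contribution of this layer to $\bar b_{t-1}(x_t)^2$ is at most

$$
3\lambda^{-\alpha}T^{1-\alpha}\,\langle\delta^t,\hat B_t^{\alpha-1}\delta^t\rangle\,\langle h^t,\hat A_t^{\alpha-1}h^t\rangle,
$$

where negative powers are taken on the range. Concavity of $X\mapsto\operatorname{tr}X^\alpha$, applied on the range of $\hat B_t$, gives

$$
\alpha\langle\delta^t,\hat B_t^{\alpha-1}\delta^t\rangle\le\operatorname{tr}\hat B_t^\alpha-\operatorname{tr}\hat B_{t-1}^\alpha .
$$

The same holds for $\hat A_t$. Take square roots, apply Cauchy–Schwarz over $t$, and sum over the layers. By (S.5),

$$
\sum_t\bar b_{t-1}(x_t)\le\frac{\sqrt3}{\alpha}\,\lambda^{-\alpha/2}T^{(1-\alpha)/2}\sum_l\sqrt{\operatorname{tr}\hat B_{l,T}^\alpha\ \operatorname{tr}\hat A_{l-1,T}^\alpha}\le C\sqrt{T\gamma_T}.
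$$

**(iii) The rate.** For the stated $\lambda$, both $\lambda$ and $\gamma_T$ are $O(T^{D/(2D+1)}\log T)$. For each of the four matrices, $\beta_*\Lambda=O(T^{1/2+D/(2D+1)}\log T)$, which is the claimed bound. ∎

## C Diagonal approximation

### C.1 The hard problem

Let $\pi_0=\mathbb P(\mathcal N(0,1)\ge1)^3$ and $c_*=\pi_0^2/8$. Set

$$
K=\big\lceil\max\{8(L+1),\,2e/c_*\}\log T\big\rceil,\qquad d=K+1,\qquad\vartheta=1/K,\qquad\rho=\cos\vartheta .
$$

The contexts are $p=e_1$, its opposite $-p$, and

$$
q_k=\rho\,e_1+\sin\vartheta\;e_{k+1}\qquad(k=1,\dots,K).
$$

Let $\gamma\in(0,1/4]$ be a small constant, depending only on $L$, that is fixed below. With probability $\gamma/10$ the action set is $\{p,-p\}$. Otherwise it is $\{q_k\}$ with $k$ uniform. Rewards are Bernoulli with $r(p)=1/2$ and $r(-p)=r(q_k)=0$.

To bound the norm of $r$, put $j=2K^2$, so that $\rho^j\le e^{-1}$. On the contexts,

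$$
r(x)=\tfrac14-a+\tfrac14\langle p,x\rangle+a\langle p,x\rangle^j,\qquad a=\frac{1+\rho}{4(1-\rho^j)}\in(0,1).
$$

The constant coefficient of $\Theta$ is at least $A_{L-1}(0)\ge1/\pi$. Also $2^{2-L}z\kappa_0(z)\ll\Theta$. The coefficient of $z$ is therefore at least $2^{1-L}$, and that of the even power $z^j$ is at least a constant times $2^{-L}j^{-3/2}$. The function $\langle p,x\rangle^i$ has norm at most one in the RKHS of $z^i$. Hence we may take $S^2=O(j^{3/2})=O(\log^3T)$.

Consider a history in which $p$ has been played exactly once, $-p$ has been played $m$ times, and $q_k$ has been played $n_k$ times. Put $n=\sum_kn_k$. We call the history *regular* if

$$
n\le T,\qquad m+1\le2\gamma n,\qquad\max_kn_k\le c_*\,n/\log n. \tag{S.6}
$$

### C.2 Estimates in the infinite-width limit

Fix a layer $l$. Up to a constant factor, the squared gradient of its weight $(i,j)$ at $\theta_0$ is

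$$
Q(x)=\mathbf 1[u_{l,i}(x)>0]\;v_{l,i}(x)^2\;\phi(u_{l-1,j}(x))^2 .
$$

For $l=L$ the first two factors are absent. For $l=1$, only the first input coordinate contributes to the bonus at $\pm p$. We keep that coordinate alone, and the last factor becomes $\langle p,x\rangle^2$.

Let $\mathbb E_M$ denote the average over these weights. The average over $(i,j)$ is a product of two empirical distributions. By Lemma 3.1, its limit is described by

$$
Q(x)=\mathbf 1[U(x)>0]\;V(x)^2\;\phi(U'(x))^2,
$$

where $U,V,U'$ are independent centered Gaussian processes with kernels $A_{l-1},B_{l+1},A_{l-2}$. The same conventions apply for $l=1$ and $l=L$. In this subsection, $\mathbb E$ and $\mathbb P$ refer to this limit.

For a regular history, define

$$
Q_\pm=Q(\pm p),\qquad N=\sum_kn_kQ(q_k)+mQ_-+\max(Q_+,Q_-),\qquad N_+=N/n .
$$

The first lemma shows that the neighbors cover the weights that are active at $p$.

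**Lemma C.1.** *There is an absolute constant $C$ such that, for $T$ sufficiently large in terms of $L$, every regular history satisfies $\mathbb E(Q_+/N_+)^4\le C$. Here $0/0=0$.*

*Proof.* Let $X$ be one of the three processes and $F$ its kernel. Write $F(z)=\mathbb Ez^J$ for a nonnegative integer random variable $J$. Since $\langle p,q_k\rangle=\rho$ and $\langle q_k,q_{k'}\rangle=\rho^2$ for $k\ne k'$, we have the representation

$$
X(q_k)=a_0X(p)+a_1\zeta+a_2\xi_k, \tag{S.7}
$$

$$
a_0=F(\rho),\qquad a_1^2=F(\rho^2)-F(\rho)^2,\qquad a_2^2=1-F(\rho^2).
$$

Here $a_1,a_2\ge0$, and $X(p),\zeta,\xi_1,\dots,\xi_K$ are independent standard normal variables. For large $K$ we have $a_0\ge1/2$. Moreover,

$$
a_1^2=\operatorname{Var}(\rho^J)\le\mathbb E(1-\rho^J)^2\le\mathbb E(1-\rho^{2J})=a_2^2 .
$$

For a forward kernel $F=A_j$ there is a stronger bound. Its derivative is $\prod_{i<j}\kappa_0(A_i)$. Since $\arccos(\rho^2)\le2\vartheta$, the derivative lies in $[1-L\vartheta,1]$ on $[\rho^2,1]$. For large $K$, this gives

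$$
a_1^2\le\big(1-F(\rho)\big)-\big(F(\rho)-F(\rho^2)\big)\le(1-\rho)\big(1-\rho(1-L\vartheta)\big)\le(L+1)\vartheta(1-\rho),
$$

$$
a_2^2\ge(1-\rho^2)(1-L\vartheta)\ge1-\rho .
$$

For each of $U$ and $U'$, it follows that

$$
\mathbb P(a_1\zeta<-a_2)\le e^{-K/(2L+2)}\le T^{-4}. \tag{S.8}
$$

Condition on the values at $p$ and on the three variables $\zeta$. Call $k$ *good* if $\xi_k^U\ge1$, $\xi_k^{U'}\ge1$, and $\xi_k^V$ has modulus at least one and the sign of $a_0V(p)+a_1\zeta^V$. Use independent dummy variables for absent processes. The indices are good independently, each with probability $\pi_0$. Hoeffding's inequality and (S.6) give

$$
\mathbb P\Big(\sum_{k\text{ good}}\frac{n_k}n<\frac{\pi_0}2\Big)\le\exp\Big(-\frac{\pi_0^2\,n}{2\max_kn_k}\Big)\le n^{-4}. \tag{S.9}
$$

Suppose that $Q_+>0$ and that none of the events in (S.8) and (S.9) occurs. For every good $k$, we have $U(q_k)\ge U(p)/2>0$ and $U'(q_k)\ge U'(p)/2>0$. Since $a_2\ge a_1$, we also have

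$$
|V(q_k)|\ge|a_0V(p)+a_1\zeta^V|+a_1\ge\frac{|V(p)|}{2(1+|\zeta^V|)} .
$$

For $l=1$, the bound on $U'$ is replaced by $\langle p,q_k\rangle\ge1/2$. In every case, $Q(q_k)\ge Q_+/(16(1+|\zeta^V|)^2)$ for good $k$. Therefore

$$
Q_+/N_+\le32(1+|\zeta^V|)^2/\pi_0 .
$$

On the exceptional events we use $Q_+/N_+\le n$, which always holds. These events contribute at most $n^4(2T^{-4}+n^{-4})\le3$ to the fourth moment. ∎

**Lemma C.2.** *There is $c_1=c_1(L)>0$ with the following property. If $\gamma$ is sufficiently small and $T$ sufficiently large in terms of $L$, then for every layer, every regular history and every $\lambda>0$,*

$$
\mathbb E\,\frac{Q_--Q_+}{\lambda+N}\ge\frac{c_1n}{(\lambda+n)^2}.
$$

*Proof.* Put $a=\lambda/n$. Define $N_-$ like $N_+$, with every context $x$ replaced by $-x$. The law of $Q$ is invariant under this reflection, so

$$
2(1+a)^2\,\mathbb E\,\frac{Q_--Q_+}{a+N_+}=\mathbb EY,\qquad Y=\frac{(1+a)^2(Q_+-Q_-)(N_+-N_-)}{(a+N_+)(a+N_-)} .
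$$

It suffices to bound $\mathbb EY$ below by a positive constant depending only on $L$.

Let $E=|N_+-Q_+|+|N_--Q_-|$. By (S.6),

$$
\mathbb EE\le2\,\mathbb E|Q(q_1)-Q(p)|+4\gamma\,\mathbb E(Q_++Q_-).
$$

In (S.7), $a_0\to1$ and $a_1,a_2\to0$ as $K\to\infty$. By dominated convergence, $\mathbb EE\to0$ as $K\to\infty$ and $\gamma\to0$, uniformly over regular histories. The law of $(Q_+,Q_-)$ depends only on $l$ and $L$.

**(i) Positive part.** The event $\{Q_-=0,\ 1\le Q_+\le2\}$ has some probability $\pi_1>0$, because every forward kernel satisfies $A_j(-1)<1$. If this event occurs and $E\le1/2$, then

$$
N_+-N_-\ge\tfrac12,\qquad N_+\le\tfrac52,\qquad N_-\le\tfrac12 .
$$

These bounds give $Y\ge1/5$.

**(ii) Negative part.** If $Y<0$, the two differences in its numerator have opposite signs, so $0<|Q_+-Q_-|\le E$. For every $\epsilon>0$,

$$
\mathbb P(Y<0)\le\mathbb P(0<|Q_+-Q_-|\le\epsilon)+\mathbb EE/\epsilon .
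$$

Hence $\mathbb P(Y<0)\to0$, uniformly in $a$ and in the history.

We have $(1+a)/(a+w)\le\max(1,1/w)$ for $w>0$. When $Q_+>Q_-$ and $N_+<N_-$, this gives

$$
|Y|\le\frac{(1+a)Q_+}{a+N_+}\cdot\frac{(1+a)N_-}{a+N_-}\le\max\Big(Q_+,\frac{Q_+}{N_+}\Big)\max(N_-,1).
$$

Both factors have bounded fourth moments, by Lemma C.1 and Minkowski's inequality. The opposite case is symmetric. By Cauchy–Schwarz, $\mathbb E[|Y|;\,Y<0]\le C\,\mathbb P(Y<0)^{1/2}$.

Combining (i) and (ii),

$$
\mathbb EY\ge\tfrac15\big(\pi_1-2\mathbb EE\big)-C\,\mathbb P(Y<0)^{1/2}\ge\pi_1/10
$$

for small $\gamma$ and large $T$. Take $c_1$ to be the minimum of $\pi_1/20$ over the layers. ∎

### C.3 From the limit to finite width

**Lemma C.3.** *Under the conditions of Lemma C.2, fix $T$ and any tuning. With probability at least $\frac12-o(1)$ over $\theta_0$ as $M\to\infty$, the bonus (9) computed at $\theta_0$ satisfies $b(-p)>b(p)$ for all regular histories simultaneously.*

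*Proof.* Absorb the deterministic normalizations of each layer into $\lambda_l$ and $\omega_l$. They remain positive, and they may depend on $M$. Then

$$
b(-p)^2-b(p)^2=\sum_l\omega_l\,\mathbb E_M\frac{Q_--Q_+}{\lambda_l+\sum_kn_kQ(q_k)+mQ_-+Q_+}\ \ge\ \sum_l\omega_l\,\mathbb E_M\frac{Q_--Q_+}{\lambda_l+N}.
$$

The inequality holds because the denominator is increased only where the numerator is positive. For $\tau\in[0,1]$, define

$$
\Psi_\tau=\frac{(Q_--Q_+)(1-N)}{1-\tau+\tau N},
$$

with $\Psi_\tau=0$ when $N=0$. With $\tau_l=1/(1+\lambda_l)$, the lower bound equals

$$
\sum_l\omega_l\tau_l\,\mathbb E_M[Q_--Q_+]\;+\;\sum_l\omega_l\tau_l^2\,\mathbb E_M\Psi_{\tau_l}. \tag{S.10}
$$

The first sum does not depend on the history. The map $W_1\mapsto-W_1$ preserves the law of $\theta_0$ and exchanges $Q_+$ with $Q_-$ in every layer. The first sum is therefore symmetric, and it is nonnegative with probability at least $1/2$.

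We show that the second sum is almost surely positive for all large $M$. Since $|Q_--Q_+|\le N$, we have $|\Psi_\tau|\le(1+N)^2$. Since $\mathbb E[Q_--Q_+]=0$, Lemma C.2 gives, for $\tau=1/(1+\lambda)\in(0,1)$,

$$
\mathbb E\Psi_\tau=(1+\lambda)^2\,\mathbb E\,\frac{Q_--Q_+}{\lambda+N}\ge\frac{c_1n(1+\lambda)^2}{(\lambda+n)^2}\ge\frac{c_1}T .
$$

By dominated convergence this also holds at $\tau=0$ and $\tau=1$.

Consider a value of $(U,V,U')$ whose coordinates are all nonzero. Such values have probability one. Near such a value, $N$ is either continuous and positive, or identically zero. So $\Psi$ is jointly continuous there, in $\tau\in[0,1]$ and in the Gaussian coordinates.

The bound $(1+N)^2$ and the convergence of moments in Lemma 3.1 give uniform integrability. By the extended continuous mapping theorem, almost surely $\mathbb E_M\Psi_{\tau_M}\to\mathbb E\Psi_\tau$ along every subsequence on which $\tau_M\to\tau$. Compactness of $[0,1]$ now yields

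$$
\liminf_{M\to\infty}\ \inf_{\tau\in[0,1]}\mathbb E_M\Psi_\tau\ge c_1/T>0 .
$$

There are finitely many layers and regular histories, so this holds for all of them at once. ∎

### C.4 Proof of Theorem 5.1

Let $P_t$ be the number of two-action rounds among the first $t$. We claim that, for small $\gamma$ and then large $T$, each of the following events has probability at least $9/10$.

**(a)** $P_t\le\gamma t$ for all $t$. The sequence $P_t/t$ is a nonnegative reverse martingale with mean $\gamma/10$, so Doob's maximal inequality applies.

**(b)** For every $n$ with $1/(2\gamma)\le n\le T$, no $q_k$ appears more than $c_*n/\log n$ times in the first $n$ one-action rounds. Put $j=\lceil c_*n/\log n\rceil$. Since $K\ge(2e/c_*)\log T$, the failure probability for a given $n$ is at most

$$
K\binom njK^{-j}\le\frac{en}j\Big(\frac{en}{jK}\Big)^{j-1}\le en\,2^{1-j}.
$$

This bound is summable in $n$ and does not depend on $T$. Its sum over $n\ge1/(2\gamma)$ is at most $1/10$ for small $\gamma$.

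**(c)** $P_T\ge\gamma T/20$. This follows from the law of large numbers.

Fix $\gamma$ small enough for (b) and for Lemma C.2, and then fix $T_0$. Draw the reward of the first play of $p$ in advance. The action sets, this reward and $\theta_0$ are independent. With probability at least

$$
\tfrac7{10}\cdot\tfrac12\cdot\big(\tfrac12-o(1)\big),
$$

which exceeds $1/8$ for large $M$, events (a)–(c) hold, the drawn reward is zero, and the conclusion of Lemma C.3 holds.

On this event, $p$ is never played twice. Indeed, consider a two-action round $t$ before which $p$ has been played exactly once. All rewards so far are zero. The gradient of (4) vanishes at $\theta_0$, so the parameter has never moved and $f_{\theta_{t-1}}=0$. By (a), we have $m+1=P_{t-1}\le\gamma(t-1)$ and $n\ge(t-1)/2$. Hence $m+1\le2\gamma n$, and in particular $n\ge1/(2\gamma)$. By (b), the history is regular. Lemma C.3 and $\beta_t>0$ then force $x_t=-p$.

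Every play of $-p$ costs $1/2$. By (c), $R_T\ge(P_T-1)/2\ge\gamma T/50$ for large $T$. ∎
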